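# Minimal Structural Conditions for Consistent Cross-Validation in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang and Yang (2026) proved that inductive node-split cross-validation (INCV) needs no penalty to select the number of communities in the affiliation stochastic block model. They asked which structural conditions make this possible. We give necessary and sufficient conditions, for balanced communities and fixed numbers of folds and candidates.

Let the connectivity matrix be a multiple of a fixed positive matrix, with a diverging expected number of edges, and let the candidate models be defined by homogeneous linear constraints. When candidate classes must have linear size, INCV is consistent for every labeling method that is exact at the true order if and only if no candidate model contains a *clone* of the truth, that is, the true matrix with some communities duplicated. We also find the exact condition for smaller classes in sufficiently sparse networks. With probabilities refitted on the validation block, sufficiency extends to approximate labels and to large constant degree.

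Consider next models that are closed under deleting a community and that tie parameters separately on and off the diagonal. Consistency at all assortative truths holds exactly when all between-community probabilities are tied, and consistency at all identifiable truths singles out the affiliation model. Finally, for arbitrary model classes, with linear class sizes and exact labels at the true order, unpenalized likelihood INCV is uniformly consistent whenever any selection rule is.

**Keywords:** cross-validation, consistency, stochastic block models, constrained model selection

**Mathematics Subject Classification (2020):** 62F12, 62F30, 62H30

## 1 Introduction

Many networks are organized into communities, and the stochastic block model (SBM) of Holland et al. (1983) is the standard description of this organization. Most algorithms for fitting it take the number of communities $K$ as an input. This number can be estimated by penalized likelihood (Wang and Bickel, 2017), from the spectrum (Le and Levina, 2022), or by sequential tests (Jin et al., 2023).

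Cross-validation (CV) is attractive because it has no penalty to calibrate. Network versions split nodes (Chen and Lei, 2018), split edges (Li et al., 2020), subsample (Chakrabarty et al., 2025), or use data fission (Wang and Wang, 2026). Their guarantees exclude underestimation only, which recalls the behavior of CV in nested regression models (Shao, 1993; Yang, 2007). Yang et al. (2025, 2026) obtain full consistency by adding a penalty.

The closest work to ours is Zhang et al. (2026). Their INCV clusters the training nodes, induces labels on the held-out nodes, and validates on the held-out subgraph. They prove full consistency without a penalty for the affiliation model, which has one within-community and one between-community probability. They assume exact recovery at the true order and balanced estimated classes at every order. Their Remark 8 suggests that equal between-community probabilities may be enough. That remark and their Section 6 pose the problem of characterizing the minimal structural conditions for full consistency.

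In this work we solve that problem for guarantees which, like theirs, do not depend on the clustering algorithm. The true communities are balanced and the number of folds is fixed throughout. The number of candidates is fixed except in Corollary 2. There are three main results.

First, Theorem 1 gives an exact criterion for candidate models defined by homogeneous linear constraints, when the connectivity matrix is $\rho_nB$ with $B$ fixed and positive. What matters is how closely an extra community is allowed to imitate a true one. There are four cases, and each gives a necessary and sufficient condition in terms of $n$, $\rho_n$ and the smallest admissible class. One case of the necessity requires $\rho_n$ to be below a constant. The criterion is the same whether the probabilities are refitted on the validation block or estimated by least squares on the training block.

Second, Theorem 2 classifies the ways of relaxing the ties of the affiliation model, among models closed under deleting a community. Equal between-community probabilities are necessary, as well as sufficient, for consistency at all assortative truths. For consistency at all identifiable truths, no tie of the affiliation model can be released at any order $K\ge3$. Inequality constraints behave differently, and can give consistency without removing a single parameter.

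Third, Theorem 3 treats arbitrary model classes, which may depend on $n$. Given exact labels at the true order and classes of linear size, likelihood INCV is uniformly consistent exactly when models of different orders are separated by $\omega(1/n)$ in a Hellinger metric. Otherwise no rule, penalized or not, is uniformly consistent. This separation is weaker than the one that exact recovery already requires.

Several ingredients are classical. Likelihood ratios distinguish separated models but not nested ones (Vuong, 1989), and the order of a mixture admits only one-sided inference (Donoho, 1988). Our lower bounds use Le Cam's two-point method. Assortativity constraints have been used in Bayesian selection of $K$ by Zhang and Peixoto (2020), Jiang and Tokdar (2021), and Papamichalis and Ruane (2026). The observation that tied parameters make splitting a community costly in validation is due to Zhang et al. (2026).

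Section 2 describes the procedure, Section 3 states the results, and Section 4 applies them to common models. Section 5 discusses their scope. Proofs are in Appendix A.

## 2 INCV under Structural Constraints

### 2.1 Structured Stochastic Block Models

The adjacency matrix $A$ on the node set $[n]$ is symmetric with zero diagonal. Its entries above the diagonal are independent, with
$$\Pr(A_{ij}=1)=P_{\phi^*(i)\phi^*(j)},\qquad \phi^*:[n]\to[K^*].$$
A symmetric matrix is *identifiable* if its rows are distinct, and the true matrix $P$ is always identifiable. We assume $2\le K^*\le K_{\max}$, where $K_{\max}\ge3$ is fixed.

**Definition 1** (Structure). A structure is a collection $\mathcal M=(\mathcal M_K)_{2\le K\le K_{\max}}$. Each $\mathcal M_K$ is a nonempty closed set of symmetric matrices in $[0,1]^{K\times K}$, invariant under relabeling, in which the identifiable matrices are dense.

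The structure is *polyhedral* if $\mathcal M_K=\mathcal C_K\cap[0,1]^{K\times K}$, where $\mathcal C_K$ is a fixed finite union of polyhedral cones of nonnegative symmetric matrices, each containing an identifiable matrix. It is *hereditary* if, for $K\ge3$, deleting a community from a member of $\mathcal M_K$ gives a member of $\mathcal M_{K-1}$.

Polyhedral structures include those given by ties, orderings and bounds on ratios. Since they are cones, using them requires no knowledge of the sparsity.

### 2.2 The INCV Procedure

The nodes are divided into a fixed number $F\ge2$ of folds $\mathcal N_1,\dots,\mathcal N_F$, whose sizes differ by at most one. We condition on the folds.

**Clustering and classification.** For each fold $f$ and candidate $K$, the nodes outside $\mathcal N_f$ are clustered. The nodes in $\mathcal N_f$ are then classified from their edges to those clusters. This produces $\hat\phi_{K,f}:[n]\to[K]$.

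We call the collection of these maps a *labeler*. A labeler may be arbitrary and may use independent randomization. The only requirement is that $\hat\phi_{K,f}$ not use the entries of $A$ inside $\mathcal N_f$.

**Validation.** For a node set $V$, a labeling $\psi$ and a matrix $Q$, put
$$\ell_V(\psi,Q)=\sum_{i<j,\ i,j\in V}\ell\big(A_{ij},Q_{\psi(i)\psi(j)}\big).$$
Here $\ell(a,q)$ is either the negative log-likelihood $-a\log q-(1-a)\log(1-q)$ or the squared error $(a-q)^2$. The score of candidate $K$ is
$$L_K=\sum_{f=1}^F\ell_{\mathcal N_f}(\hat\phi_{K,f},\hat Q_{K,f}).$$
We study three criteria.

- In the two *refitted* criteria, one for each loss, $\hat Q_{K,f}$ minimizes $\ell_{\mathcal N_f}(\hat\phi_{K,f},Q)$ over $Q\in\mathcal M_K$. These are the versions analyzed by Zhang et al. (2026).
- In the *plug-in* criterion the loss is the squared error, and $\hat Q_{K,f}$ minimizes $\ell_{[n]\setminus\mathcal N_f}(\hat\phi_{K,f},Q)$ over $Q\in\mathcal M_K$. This is CV in its traditional form.

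**Selection.** Fix an integer $s_n\ge1$, called the *floor*. Candidate $K$ is discarded if, for some $f$, one of its $K$ classes has fewer than $s_n$ nodes in $\mathcal N_f$. The estimate $\hat K$ is the smallest minimizer of $L_K$ among the remaining candidates, and $\hat K=2$ if none remains.

A floor of order $n$ plays the role of the assumption on estimated classes in Zhang et al. (2026). The floor $s_n=1$ asks only that no class be empty.

## 3 Consistency of INCV

*Assumption* 1 (Balance). For a constant $\pi>0$, every fold contains at least $\pi n$ nodes of every true community.

For random folds this holds with probability tending to one whenever the true communities have linear size (Serfling, 1974). We take $s_n\le\pi n/(2K_{\max})$.

### 3.1 Structures Defined by Linear Constraints

*Assumption* 2 (Scaling). The structure is polyhedral and $P=\rho_nB$, where $B\in\mathcal C_{K^*}$ is fixed and identifiable and has positive entries. Moreover, $n^2\rho_n\to\infty$ and $\limsup_n\rho_n\max_{u,v}B_{uv}<1$.

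*Assumption* 3 (Labels at the true order). With probability tending to one, $\hat\phi_{K^*,f}=\phi^*$ up to a permutation of labels, for every $f$.

Nothing is assumed about the labeler at $K\ne K^*$. We say that INCV is *consistent at $B$* if $\Pr(\hat K=K^*)\to1$ for every labeler satisfying Assumption 3.

**Definition 2** (Extensions, twins and clones). Let $K^*<K\le K_{\max}$, and let $\sigma:[K]\to[K^*]$ be the identity on $[K^*]$. Write $B^\sigma_{ab}=B_{\sigma(a)\sigma(b)}$. A matrix $Q\in\mathcal C_K$ is

- an *extension* of $B$ if it agrees with $B$ on $I_0=[K^*]\times[K^*]$;
- a *twin* of $B$ if it agrees with some $B^\sigma$ on $I_1=[K]\times[K^*]$;
- a *clone* of $B$ if it agrees with some $B^\sigma$ on $I_2=[K]\times[K]$.

In a twin, each new community connects to the old ones exactly as some old community does. In a clone, the imitation also covers the connections within and between the new communities. Every clone is a twin, and every twin is an extension. Each of these existence questions is decided by finitely many linear programs. Define
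$$
g_n=\begin{cases}
n^2\rho_n, & B\text{ has no extension},\\
s_n\,n\rho_n, & B\text{ has an extension but no twin},\\
s_n^2\rho_n, & B\text{ has a twin but no clone},\\
0, & B\text{ has a clone}.
\end{cases}\tag{1}
$$

**Theorem 1** (Exact criterion). *Let Assumptions 1 and 2 hold, and use any of the three criteria.*

*(i) If $g_n\to\infty$, then INCV is consistent at $B$.*

*(ii) If $g_n\not\to\infty$, then some labeler satisfying Assumption 3 has $\limsup_n\Pr(\hat K>K^*)>0$. In the third case of (1), this assertion assumes $\rho_n\le\rho_0$, for a constant $\rho_0>0$ depending on $B$ and the structure.*

*(iii) For the refitted criteria, there is a constant $c_0>0$ such that (i) holds with Assumption 3 weakened as follows: with probability tending to one, each $\hat\phi_{K^*,f}$ mislabels at most $c_0g_n/(n\rho_n)$ nodes of $\mathcal N_f$, up to permutation.*

*In particular, if $s_n\asymp n$, then INCV is consistent at $B$ if and only if $B$ has no clone.*

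*Remark* 1. A spurious class of size $s_n$ forms about $s_nn$ pairs with the other nodes and about $s_n^2$ pairs internally. If there is no twin, the structure forces a wrong prediction on pairs of the first kind. If there is a twin but no clone, only pairs of the second kind reveal the error. Consequently, when $n\rho_n\to\infty$ and $\rho_n\le\rho_0$, the balance requirement on estimated classes can be dropped if and only if $B$ has no twin.

*Remark* 2. The labeler in (ii) merely moves some nodes of true communities into new classes, without looking at any edge. In the clone case the failure is not specific to this labeler. For a refitted criterion on a single split, the proof applies conditionally on the training data. It therefore covers every labeler that satisfies Assumption 3 and whose $K$ classes have linear size and subdivide the true communities according to $\sigma$.

Part (iii) reaches networks in which exact recovery is impossible. Given training clusters $\hat C_1,\dots,\hat C_K$, let
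$$x_j(b)=\frac{\sum_{i\in\hat C_b}A_{ij}}{|\hat C_b|},\qquad \hat p_{ab}=\frac{\sum_{i\in\hat C_a,\ i'\in\hat C_b}A_{ii'}}{|\hat C_a||\hat C_b|}.$$
Classify a held-out node $j$ by its nearest profile, in the spirit of the predictive assignment of Bhadra et al. (2026):
$$\hat\phi_{K,f}(j)=\arg\min_{a}\ \max_{b}\,|x_j(b)-\hat p_{ab}|.\tag{2}$$

**Corollary 1.** *Under Assumptions 1 and 2, there are constants $\eta,c_1,d_0>0$ with the following property. Suppose that at $K=K^*$ the clustering step mislabels at most $\eta n$ training nodes with probability tending to one, and that rule (2) is used. If*
$$n\rho_n\ge d_0,\qquad s_n\ge n\,e^{-c_1n\rho_n},\qquad g_n\to\infty,$$
*then $\Pr(\hat K=K^*)\to1$ for both refitted criteria.*

*Remark* 3. If $B$ has no clone and $s_n\asymp n$, a sufficiently large constant degree is therefore enough. If $B$ has no twin, the floor $s_n=1$ is enough once $n\rho_n\ge c_1^{-1}\log n$. For the affiliation model, Zhang et al. (2026) require $\rho_n\gg n^{-2/3}\log^{1/3}n$ with the likelihood and $\rho_n\gg n^{-1}\log n$ with the squared error. Rule (2) also dispenses with their column-wise identifiability assumption. Regularized spectral methods attain the required clustering accuracy at large constant degree in standard settings (Chin et al., 2015; Le et al., 2017).

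### 3.2 Structures Defined by Ties

A *pattern* on $[K]$ partitions the diagonal positions into groups and, separately, partitions the unordered off-diagonal positions into groups. Its cone consists of the nonnegative symmetric matrices that are constant on each group. In a *tying structure*, each $\mathcal C_K$ is a union of such cones.

The affiliation pattern has one diagonal and one off-diagonal group. Every other pattern is obtained from it by releasing ties. We call $B$ *assortative* if $B_{uu}>B_{uv}$ for all $u\ne v$.

**Theorem 2** (Minimal ties). *Consider a hereditary tying structure, any floor, and any of the three criteria. Let Assumption 1 hold, and let the truth range over those satisfying Assumption 2 with $n\rho_n\to\infty$.*

*(i) INCV is consistent at every assortative $B$ if and only if every pattern ties all off-diagonal entries. Otherwise it is inconsistent at every assortative affiliation matrix with two communities.*

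*(ii) INCV is consistent at every $B$ if and only if every pattern with $K\ge3$ is the affiliation pattern.*

Thus the condition suggested in Remark 8 of Zhang et al. (2026) is the minimal one for assortative networks. Linear equations more general than ties cannot leave many free parameters either.

**Proposition 1.** *In a hereditary polyhedral structure, suppose that $\mathcal C_K$ contains all nonnegative members of a linear space of dimension at least $K+2$ that includes the all-ones matrix. Then some positive identifiable member of the structure has a clone.*

With the minimal ties, the upper bound on $K$ is not needed.

**Corollary 2.** *Let every $K\in\{2,\dots,n\}$ be a candidate, with $s_n=1$ and a tying structure in which all off-diagonal entries are tied. Suppose that Assumptions 1–3 hold with $K^*$ fixed, that $n\rho_n\to\infty$, and that no diagonal entry of $B$ equals its off-diagonal value. Then the refitted likelihood criterion satisfies $\Pr(\hat K=K^*)\to1$.*

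### 3.3 General Structures

We now allow any structure, possibly depending on $n$, and drop Assumption 2. Let
$$h^2(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2.$$
A *correspondence* between $[k]$ and $[K]$ is a set $R\subset[k]\times[K]$ whose two projections are onto. For matrices of orders $k$ and $K$, put
$$d(P,Q)=\min_R\ \max_{(u,a),(v,b)\in R}h(P_{uv},Q_{ab}).$$
This is a Hellinger version of the Gromov–Hausdorff distance between networks (Chowdhury and Mémoli, 2023). For identifiable $P\in\mathcal M_k$, define
$$\Delta_n(P)=\min_{K\ne k}\ \inf_{Q\in\mathcal M_K}d(P,Q),\qquad \Delta_n=\inf_{k,P}\Delta_n(P).$$

A *selection rule* $\tilde K$ is any function of $A$ and of the labelings $\hat\phi_{K,f}$. This includes every penalized criterion. Let $E_n$ be the event in Assumption 3, and set
$$\mathcal R_n(\tilde K)=\sup\ \Pr(\tilde K\ne K^*,\ E_n).$$
The supremum is over all $K^*$, all identifiable $P\in\mathcal M_{K^*}$, all $\phi^*$ satisfying Assumption 1, and all labelers. This risk isolates the selection step from the accuracy of the labeler.

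**Theorem 3** (Uniform consistency). *Let $\pi\le1/(2FK_{\max}^2)$ and $s_n\asymp n$, and let $\hat K$ use the refitted likelihood criterion. Under Assumption 1, for every structure, every identifiable $P\in\mathcal M_{K^*}$ and every labeler,*
$$\Pr(\hat K\ne K^*,\ E_n)\le\frac{C}{n^2\Delta_n(P)^2}\tag{3}$$
*for all large $n$. Here $C$ depends only on $F$, $K_{\max}$ and $\liminf s_n/n$. Moreover, the following are equivalent:*

*(i) $n\Delta_n\to\infty$;*

*(ii) $\mathcal R_n(\hat K)\to0$;*

*(iii) $\mathcal R_n(\tilde K)\to0$ for some selection rule $\tilde K$.*

*Remark* 4. In the affiliation structure with true parameters $p$ and $q$, every correspondence between different orders matches one parameter of $Q$ with both $p$ and $q$. Hence $\Delta_n(P)\ge h(p,q)/2$. The validation step therefore succeeds as soon as $n\,h(p,q)\to\infty$, with no other restriction on $p$ and $q$.

For $0<\varepsilon\le1$, let $\mathcal M(\varepsilon)$ consist of all matrices with $\max_c h(Q_{ac},Q_{bc})\ge\varepsilon$ for every $a\ne b$.

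**Corollary 3.** *In the setting of Theorem 3, the following hold.*

*(i) For the structure $\mathcal M(\varepsilon_n)$, $\mathcal R_n(\hat K)\to0$ if and only if $n\varepsilon_n\to\infty$.*

*(ii) Let $P_n$ be any sequence of $K^*\times K^*$ connectivity matrices for which the labeler satisfies Assumption 3, uniformly over the $\phi^*$ allowed by Assumption 1. Then $P_n\in\mathcal M(n^{-1/2})$ for all large $n$, and INCV with the structure $\mathcal M(n^{-1/2})$ satisfies $\Pr(\hat K=K^*)\to1$.*

A general SBM whose labels can be recovered exactly thus already has enough structure. It remains only to impose that structure when refitting.

## 4 Examples

Table 1 applies Definition 2 to a positive identifiable member $B$ of each structure, with $K^*<K_{\max}$ and a fixed $r\in(0,1)$. Inequalities are imposed for all $a\ne b$. The last column is the condition given by Theorem 1.

Table 1: Conditions for consistency of INCV at $B$.

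| Structure | Case in (1) | Condition |
|---|---|---|
| Unrestricted | clone | never consistent |
| $Q_{ab}\le\min(Q_{aa},Q_{bb})$ | clone | never consistent |
| Affiliation | extension, no twin | $s_nn\rho_n\to\infty$ |
| Common off-diagonal value $q$, all $B_{uu}\ne q$ | extension, no twin | $s_nn\rho_n\to\infty$ |
| Common off-diagonal value $q$, some $B_{uu}=q$ | clone | never consistent |
| $Q_{ab}\le r\min(Q_{aa},Q_{bb})$ | extension, no twin | $s_nn\rho_n\to\infty$ |
| $Q_{ab}\le r\max(Q_{aa},Q_{bb})$ | twin, no clone | $s_n^2\rho_n\to\infty$ |

To check the table, note that a twin $a$ of community $u$ must have $Q_{au}=Q_{uu}$, and a clone must also have $Q_{aa}=Q_{uu}$. In the last row, a twin is obtained by copying a row of $B$ and making $Q_{aa}$ large.

The last two structures keep all $K(K+1)/2$ parameters, whereas the fifth row fails with only $K+1$. The number of parameters therefore does not decide consistency.

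For a structure that is not hereditary, take ring models, where $Q$ is circulant up to relabeling. The number of distinct rows of a circulant matrix divides its order, and a circulant matrix can be repeated periodically. So $B$ has a clone of order $K>K^*$ exactly when $K^*$ divides $K$. With $s_n\asymp n$, INCV is consistent at $B$ if and only if $K_{\max}<2K^*$.

## 5 Discussion

For linearly constrained block models, there are two structural obstacles to unpenalized INCV. Clones defeat it at every floor. Twins defeat it when small classes are admitted. The affiliation model has neither obstacle, but an inequality with a small margin removes both just as well.

The necessity statements concern guarantees that hold for all labelers. They leave open whether a particular clustering algorithm can be consistent in the presence of clones, because of how it behaves at $K>K^*$. We have not treated a growing $K^*$, vanishing training fractions, degree correction, or the plug-in criterion with the likelihood loss.

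## A Proofs

Write $k=K^*$, $\phi=\phi^*$, $\rho=\rho_n$ and $s=s_n$. The positive constants $c,C$ may change from line to line. They may depend on $F$, $K_{\max}$ and $\pi$ and, under Assumption 2, on $B$, the structure and the upper bound on $\rho_n$. They never depend on $n$, on the labeler, or on the number $M$ in Section A.2.

### A.1 Supporting Lemmas

We divide the squared error by $\rho$, which does not change $\hat K$. Put $\delta=h$ for the likelihood, and $\delta(x,y)=|x-y|/\sqrt\rho$ for the squared error. Both are metrics. Define
$$D_V(\phi,P;\psi,Q)=\sum_{i<j,\ i,j\in V}\delta^2\big(P_{\phi(i)\phi(j)},Q_{\psi(i)\psi(j)}\big).$$
Suppose two disjoint sets of at least $m$ pairs have true probabilities $x$ and $y$ and receive the same fitted value. The triangle inequality then gives
$$D_V\ge\tfrac12\,m\,\delta^2(x,y).\tag{4}$$
For both losses,
$$\delta^2(x,y)\ge c\,(x-y)^2/\rho\qquad\text{when }x,y\le C\rho.\tag{5}$$
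Also, $\delta(x,y)$ increases as $y$ moves away from $x$. Hence $\delta^2(x,y)\ge c'\rho$ whenever $x\le C\rho$ and $|x-y|\ge c\rho$.

**Lemma A.1.** *Let the edges in $V$ follow the model $(\phi,P)$, and let $\psi$ be a fixed labeling. Suppose both labelings use at most $K_{\max}$ labels. For the squared error, assume $\max P\le C\rho$. Then there is a random variable $X\ge0$ with $\mathbb EX\le C$ such that, simultaneously for all $Q$,*
$$\ell_V(\psi,Q)-\ell_V(\phi,P)\ge\tfrac12D_V(\phi,P;\psi,Q)-X.$$
*For the squared error, the left side is also at most $2D_V(\phi,P;\psi,Q)+X$.*

*Proof.* Group the pairs into at most $K_{\max}^4$ cells according to the values of $(\phi,\psi)$ at their endpoints. A nonempty cell $t$ has $m_t$ pairs, edge frequency $\bar A_t$, true probability $p_t$ and fitted probability $q_t$. Let $\Lambda$ be the Bernoulli Kullback–Leibler divergence for the likelihood, and let $\Lambda=\delta^2$ for the squared error. In both cases $\Lambda\ge\delta^2$, and
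$$\ell_V(\psi,Q)-\ell_V(\phi,P)=\sum_tm_t\{\Lambda(\bar A_t,q_t)-\Lambda(\bar A_t,p_t)\}.$$
Since $\delta^2(p_t,q_t)\le2\Lambda(\bar A_t,q_t)+2\Lambda(\bar A_t,p_t)$, the lower bound holds with
$$X=2\sum_tm_t\Lambda(\bar A_t,p_t).$$
For the squared error, the upper bound follows from $\delta^2(\bar A_t,q_t)\le2\delta^2(\bar A_t,p_t)+2\delta^2(p_t,q_t)$.

For the likelihood, the Chernoff bound gives
$$\Pr\{m_t\Lambda(\bar A_t,p_t)\ge y\}\le2e^{-y},\tag{6}$$
so $\mathbb EX\le4K_{\max}^4$. For the squared error, $\mathbb E\,m_t\Lambda(\bar A_t,p_t)=p_t(1-p_t)/\rho\le C$. ∎

The labeling $\hat\phi_{K,f}$ is independent of the edges inside $\mathcal N_f$. The lemma therefore applies to it conditionally, with $V=\mathcal N_f$. We write $\ell^*=\sum_f\ell_{\mathcal N_f}(\phi,P)$ for the score of the generating model.

**Lemma A.2.** *Let the data follow $(\phi,P)$ with $P\in\mathcal M_K$. On the event that every $\hat\phi_{K,f}$ equals $\phi$ up to permutation, $L_K\le\ell^*+X'$. For the refitted criteria, $X'=0$. For the plug-in criterion, $X'\ge0$ and $\mathbb EX'\le C$, provided that $\max P\le C\rho$ and that each block of $\phi$ has at most $C$ times as many pairs in $\mathcal N_f$ as in $[n]\setminus\mathcal N_f$.*

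*Proof.* The refitted case holds because $P$ is feasible.

For the plug-in criterion, apply Lemma A.1 on $T=[n]\setminus\mathcal N_f$ with $\psi=\phi$. Every minimizer $\hat Q$ has training loss at most that of $P$, so $D_T(\phi,P;\phi,\hat Q)\le2X_T$. The assumption on pair counts gives $D_{\mathcal N_f}\le CD_T$. Now apply the upper bound of Lemma A.1 on $\mathcal N_f$ and sum over $f$. ∎

**Lemma A.3.** *Let Assumptions 1 and 2 hold with $g_n\to\infty$, and let $V$ be a fold. For all large $n$, every $K\ne k$, every $\psi:V\to[K]$ with all classes of size at least $s$, and every $Q\in\mathcal M_K$,*
$$D_V(\phi,P;\psi,Q)\ge c\,g_n.$$

*Proof.* For each $u\in[k]$, choose a label $a_u$ such that
$$S_u=\{i\in V:\phi(i)=u,\ \psi(i)=a_u\}$$
has at least $\pi n/K_{\max}$ nodes.

Suppose $a_u=a_v$ for some $u\ne v$, which must happen if $K<k$. Choose $w$ with $B_{uw}\ne B_{vw}$. The pairs joining $S_u$ to $S_w$ and those joining $S_v$ to $S_w$ receive the same fitted value. Each set has at least $cn^2$ pairs. By (4) and (5), $D_V\ge cn^2\rho\ge cg_n$.

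Otherwise $K>k$, and after relabeling we may assume $a_u=u$. For each $a>k$, choose $\sigma(a)\in[k]$ such that
$$S_a=\{i\in V:\phi(i)=\sigma(a),\ \psi(i)=a\}$$
has at least $s/k$ nodes. Set $\sigma(u)=u$ for $u\le k$. The pairs joining $S_a$ to $S_b$ have true probability $\rho B^\sigma_{ab}$ and fitted value $Q_{ab}$.

Let $j=0,1,2$ in the first, second and third case of (1), respectively. By Definition 2, no member of $\mathcal C_K$ agrees with $B^\sigma$ on $I_j$. The restrictions to $I_j$ of the members of $\mathcal C_K$ form a finite union of polyhedral cones, which is closed. There are finitely many choices of $(K,\sigma)$, and $Q/\rho\in\mathcal C_K$. Hence
$$|Q_{ab}/\rho-B^\sigma_{ab}|\ge c\qquad\text{for some }(a,b)\in I_j.$$

At least $cn^{2-j}s^j$ pairs join $S_a$ to $S_b$. When $j=2$ and $a=b$, this uses $s\to\infty$, which follows from $g_n\to\infty$. Each of these pairs contributes at least $c\rho$ to $D_V$, and $n^{2-j}s^j\rho=g_n$. ∎

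We also use two standard inequalities for probability measures $\mathbb P,\mathbb P'$ and an event $E$ (see Tsybakov, 2009, Chapter 2):
$$\mathbb P'(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)+\log2,\tag{7}$$
$$\mathbb P(E^c)+\mathbb P'(E)\ge\frac12\Big(\int\sqrt{d\mathbb P\,d\mathbb P'}\Big)^2.\tag{8}$$
The first follows from data processing and the second from the Cauchy–Schwarz inequality. For products of Bernoulli laws with parameters $x_t$ and $y_t$, the integral in (8) equals $\prod_t\{1-h^2(x_t,y_t)/2\}$.

### A.2 Proof of Theorem 1

**Part (i).** By Lemmas A.1 and A.3, every undiscarded $K\ne k$ satisfies
$$L_K\ge\ell^*+cg_n-X_K,\qquad X_K\ge0,\quad\mathbb EX_K\le C.\tag{9}$$
This holds for all three criteria, because the lemmas are uniform in $Q$. On the event of Assumption 3, candidate $k$ is not discarded, and Lemma A.2 gives $L_k\le\ell^*+X'$. Markov's inequality completes the proof.

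**Part (iii).** Put $e=c_0g_n/(n\rho)$, so that $e\le c_0n$. Work on the event that at most $e$ nodes are mislabeled in each fold. If $c_0\le\pi/2$, candidate $k$ is not discarded.

In fold $f$, permute the labels of $\hat\phi_{k,f}$ to match $\phi$, and use the feasible matrix $P$. The resulting loss differs from $\ell_{\mathcal N_f}(\phi,P)$ only on the pairs that touch a mislabeled node. There are at most $en$ such pairs. On each, the difference is at most $C(A_{ij}+\rho)$ for either loss, because the entries of $P$ are of order $\rho$ and bounded away from one.

This set of pairs is independent of the edges in $\mathcal N_f$. Given a labeling with at most $e$ errors, the number of edges in the set has mean and variance at most $Cen\rho=Cc_0g_n$. Chebyshev's inequality shows that $L_k\le\ell^*+Cc_0g_n$ with probability tending to one. For small $c_0$, comparison with (9) proves the claim.

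**Part (ii).** Pass to a subsequence on which $g_n$ is bounded. Since $n^2\rho\to\infty$, we are not in the first case of (1). Fix a large number $M$. We construct $K>k$, a matrix $Q'\in\mathcal M_K$ with $\max Q'\le C\rho$, and a labeling $\phi':[n]\to[K]$. Write $\mathbb P$ and $\mathbb P'$ for the laws of the whole network under $(\phi,P)$ and $(\phi',Q')$. For all large $n$, the construction will have two properties:

(a) $\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le C_M$, where $C_M$ does not depend on $n$;

(b) $D_V(\phi',Q';\phi,W)\ge cM$ for every fold $V$ and every $W\in\mathcal M_k$.

In each case we choose a map $\sigma$ and an integer $r$ with $s\le r\le\pi n/K_{\max}$. For every $a>k$, we move $r$ nodes of community $\sigma(a)$ in each fold to a new class $a$. This defines $\phi'$, and $\sigma\circ\phi'=\phi$. Each old class keeps at least $\pi n/K_{\max}$ nodes per fold. For (a) we use the Bernoulli bound $\mathrm{KL}(x\|y)\le(x-y)^2/\{y(1-y)\}$.

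*Case 1: $B$ has a clone $B^\sigma$.* One of the cones forming $\mathcal C_K$ contains $B^\sigma$, and it also contains an identifiable matrix $H$. Put
$$r=\lfloor\pi n/K_{\max}\rfloor,\qquad t=\sqrt{M/(n^2\rho)},\qquad Q'=\rho(B^\sigma+tH).$$
Since $t\to0$, we have $Q'\in\mathcal M_K$ for large $n$. The divergence is at most $Cn^2\rho t^2=CM$, which gives (a).

Rows $K$ and $\sigma(K)$ of $H$ differ in some column $b$, while these rows of $B^\sigma$ coincide. So the blocks $(K,b)$ and $(\sigma(K),b)$ of $\phi'$ have probabilities that differ by at least $c\rho t$. Each has at least $cn^2$ pairs in $V$, and both lie in one block of $\phi$. Property (b) follows from (4) and (5).

*Case 2: $B$ has a twin $Q$, with map $\sigma$, but no clone.* Let $\rho_0=1/\max Q$, and put
$$Q'=\rho Q,\qquad r=\max\{s,\lceil\sqrt{M/\rho}\,\rceil\}.$$
This $r$ is admissible because $\sqrt{M/\rho}=o(n)$, and $r\ge2$ for large $M$. Only pairs of moved nodes change probability. The divergence is therefore at most $Cr^2\rho$, which is bounded because $s^2\rho$ is.

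Since $Q$ is not a clone, $Q_{ab}\ne B^\sigma_{ab}$ for some $a,b>k$. The blocks $(a,b)$ and $(\sigma(a),\sigma(b))$ of $\phi'$ lie in one block of $\phi$. Each has at least $cr^2$ pairs in $V$. By (4) and (5), $D_V\ge cr^2\rho\ge cM$.

*Case 3: $B$ has an extension $Q$ but no twin.* Here $sn\rho$ is bounded, so $\rho\to0$. Put $\sigma(a)=1$ for $a>k$, and
$$Q'=\rho Q,\qquad r=\max\{s,\lceil M/(n\rho)\rceil\}.$$
This $r$ is admissible because $M/(n\rho)=o(n)$. Only pairs touching a moved node change probability, so the divergence is at most $Crn\rho$, which is bounded.

Since $Q$ is not a twin, $Q_{ab}\ne B_{1b}$ for some $a>k\ge b$. Comparing the blocks $(a,b)$ and $(1,b)$ gives $D_V\ge crn\rho\ge cM$.

*Change of measure.* Let the labeler return $\phi$ at order $k$ and $\phi'$ at order $K$. At every other order let it return a constant labeling, so that those candidates are discarded. Under $\mathbb P$ it satisfies Assumption 3.

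Under $\mathbb P'$, it is the labels at order $K$ that are exact. Let $\ell'=\sum_f\ell_{\mathcal N_f}(\phi',Q')$. Each new class has at least as many training nodes as test nodes, and each old class has linear size in every fold. So Lemma A.2 applies, and $L_K\le\ell'+X'$. Lemma A.1 and (b) give $L_k\ge\ell'+cM-X$. The expectations of $X$ and $X'$ under $\mathbb P'$ are bounded independently of $M$. For large $M$, Markov's inequality therefore yields $\mathbb P'(\hat K=K)\ge1/2$. By (a) and (7),
$$\mathbb P(\hat K=K)\ge\tfrac14e^{-2C_M}>0.\qquad∎$$

### A.3 Proof of Corollary 1

Fix a fold, and let $\beta=\min_{u\ne v}\max_w|B_{uw}-B_{vw}|>0$. Apply Bernstein's inequality and a union bound over the at most $4^n$ pairs of sets $S,S'$ of training nodes. With probability at least $1-2\cdot4^ne^{-c\eta^2n^2\rho}$,
$$\Big|\sum_{i\in S,\ i'\in S'}(A_{ii'}-\mathbb EA_{ii'})\Big|\le\eta n^2\rho\qquad\text{for all }S,S'.$$
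This probability tends to one if $d_0$ is large enough in terms of $\eta$.

Condition on a training subgraph and clustering for which this bound holds and at most $\eta n$ nodes are mislabeled. If $\eta\le\pi/2$, every cluster has at least $\pi n/2$ nodes, of which a fraction at most $2\eta/\pi$ is mislabeled. Thus, for large $n$,
$$|\hat p_{uv}-P_{uv}|\le C\eta\rho,\qquad|\mathbb Ex_j(v)-P_{\phi(j)v}|\le C\eta\rho.$$
Choose $\eta$ so that $C\eta\le\beta/8$.

If $|x_j(v)-\mathbb Ex_j(v)|<\beta\rho/8$ for all $v$, then node $j$ is within $3\beta\rho/8$ of its own profile and farther than $5\beta\rho/8$ from every other. By Bernstein's inequality, rule (2) therefore errs at $j$ with probability at most $\xi=2ke^{-c_2n\rho}$, for a constant $c_2>0$. The errors are conditionally independent over $j$.

For large $d_0$ we have $\xi\le1/4$. By Chebyshev's inequality, the number of errors exceeds $n\sqrt\xi$ with probability at most $n\xi/(n\sqrt\xi-n\xi)^2\le4/n$. Take $c_1=c_2/8$ and enlarge $d_0$ if necessary. Then
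$$n\sqrt\xi\le c_0ne^{-2c_1n\rho}\le c_0s^2/n\le c_0g_n/(n\rho),$$
and Theorem 1(iii) applies. ∎

### A.4 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Since $n\rho\to\infty$, Theorem 1 gives consistency whenever $B$ has no twin, and inconsistency whenever it has a clone.

Suppose all off-diagonal entries are tied, and let $q$ be their value in $B$. Since $k\ge2$, every off-diagonal entry of an extension equals $q$. A twin $a$ of community $u$ would give $B_{uu}=Q_{au}=q$. This is impossible if $B$ is assortative. If every pattern with $K\ge3$ is the affiliation pattern, it would make $B$ constant, contradicting identifiability. This proves both sufficiency statements.

Suppose some pattern has two off-diagonal groups. Then two off-diagonal positions sharing an index lie in different groups. Among the three off-diagonal positions of the resulting triple, one lies in a different group from the other two. Name the triple $u,v,w$ so that this position is $uv$.

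Take any $p>q>0$. Give the value $p$ to all diagonal entries and to the group of $uv$, and give $q$ to the other groups. By heredity, the restriction to the triple,
$$\begin{pmatrix}p&p&q\\p&p&q\\q&q&p\end{pmatrix},$$
belongs to $\mathcal C_3$. Up to relabeling it is a clone of $\begin{pmatrix}p&q\\q&p\end{pmatrix}$, which belongs to $\mathcal C_2$. This completes (i).

For (ii), it remains to consider a pattern with $K\ge3$ and at least two diagonal groups. There are distinct $u,v,w$ such that the group of $ww$ contains neither $uu$ nor $vv$. Give that group the value $2$, and give every other entry the value $1$. The restriction to the triple is, up to relabeling, a clone of the identifiable matrix $\begin{pmatrix}1&1\\1&2\end{pmatrix}\in\mathcal C_2$. ∎

*Proof of Proposition 1.* Equality of the first two rows imposes $K$ linear equations. Their solutions in the given space form a subspace of dimension at least two, so some solution is not constant. Add a multiple of the all-ones matrix to make it positive, and call the result $Q$.

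Keep one community from each class of equal rows of $Q$. The resulting matrix $B$ is positive and identifiable, and its order lies between $2$ and $K-1$. It belongs to the structure by heredity, and $Q$ is a clone of $B$ up to relabeling. ∎

### A.5 Proof of Corollary 2

Candidates $K<k$ are excluded by Lemmas A.1 and A.2 and the first step in the proof of Lemma A.3, with $k$ in place of $K_{\max}$.

Let $\psi$ have $K>k$ nonempty classes on a fold $V$. Call a pair *separated* if its endpoints lie in different classes of $\psi$. All separated pairs receive the same fitted value. If community $u$ meets $K_u$ classes, it contains at least $\pi n(K_u-1)/2$ separated pairs. Since $\sum_uK_u\ge K$, some community contains at least $cn(K-k)$ separated pairs.

Suppose one class contains more than half of community 1 and more than half of community 2 in $V$. Applying (4) inside that class, to the values $\rho B_{11}\ne\rho B_{12}$, gives $D_V\ge cn^2\rho$. Otherwise at least a quarter of the pairs between communities 1 and 2 are separated. We then apply (4) to these pairs and the separated within-community pairs found above. Since $K\le n$, in either case
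$$D_V\ge c\,n\rho\,(K-k)\qquad\text{for all }Q\in\mathcal M_K.$$

In the proof of Lemma A.1 we may pool all separated pairs belonging to the same true block. This leaves at most $k^2(K+1)$ cells. By (6), each cell satisfies $\mathbb E\exp\{m_t\Lambda(\bar A_t,p_t)/2\}\le3$. The cells are independent, so $\mathbb Ee^{X/4}\le3^{k^2(K+1)}$.

On the event of Assumption 3 we have $L_k\le\ell^*$. If $L_K\le\ell^*$, then $X\ge cn\rho(K-k)$ in some fold. Therefore
$$\Pr(\hat K>k)\le o(1)+F\sum_{K>k}3^{k^2(K+1)}e^{-cn\rho(K-k)}\to0.\qquad∎$$

### A.6 Proofs of Theorem 3 and Corollary 3

*Proof of Theorem 3.* Let $K\ne k$ be undiscarded, and let $\psi$ be its labeling on a fold $V$. Let $R$ consist of the pairs $(u,a)$ for which at least $s/K_{\max}$ nodes of $V$ have $\phi=u$ and $\psi=a$. Every class of either labeling has at least $s$ nodes, so $R$ is a correspondence.

For every $Q\in\mathcal M_K$, there are then $(u,a),(v,b)\in R$ with $h(P_{uv},Q_{ab})\ge\Delta_n(P)$. For large $n$, this gives
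$$D_V(\phi,P;\psi,Q)\ge\frac{s^2\,\Delta_n(P)^2}{4K_{\max}^2}.$$
On $E_n$, candidate $k$ is not discarded and $L_k\le\ell^*$. Lemma A.1 and Markov's inequality give (3). Hence (i) implies (ii), and (ii) trivially implies (iii).

Suppose (i) fails. Along a subsequence there are identifiable $P\in\mathcal M_k$ and $Q\in\mathcal M_K$, with $k\ne K$ and $d(P,Q)\le G/n$ for a constant $G$. Here we used the density of identifiable matrices and the continuity of $d$.

Let $R$ attain the minimum in $d(P,Q)$. Assign every node to an element of $R$, so that each element receives at least $\pi n$ nodes of each fold. This is possible for large $n$, because $|R|\le K_{\max}^2$ and $\pi\le1/(2FK_{\max}^2)$. The two coordinates define labelings $\phi$ and $\phi'$ that satisfy Assumption 1.

Let the labeler return $\phi$ at order $k$ and $\phi'$ at order $K$. Then $E_n$ holds surely under both $(\phi,P)$ and $(\phi',Q)$. For these two laws, the integral in (8) is at least $\{1-G^2/(2n^2)\}^{n^2/2}$, which is bounded away from zero. Applying (8) to the event $\{\tilde K=k\}$ shows that (iii) fails. ∎

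*Proof of Corollary 3.* (i) Let $P$ and $Q$ be members of $\mathcal M(\varepsilon_n)$ of orders $k<K$. In an optimal correspondence, two labels $a\ne b$ are related to the same $u$. For any $c\in[K]$, choose $v$ related to $c$. Then
$$h(Q_{ac},Q_{bc})\le h(Q_{ac},P_{uv})+h(P_{uv},Q_{bc})\le2d(P,Q).$$
Hence $\Delta_n\ge\varepsilon_n/2$. Affiliation matrices of different orders with the same parameters, chosen so that $h(p,q)=\varepsilon_n$, show that $\Delta_n\le\varepsilon_n$. Now apply Theorem 3.

(ii) Suppose that for infinitely many $n$, two rows $u\ne v$ of $P_n$ are within $h$-distance $n^{-1/2}$ in every column. Exchange the labels of a node of community $u$ and a node of community $v$ in the same fold. The new labeling satisfies Assumption 1 and defines a different partition.

At most $2n$ edge probabilities change, each by at most $n^{-1/2}$ in $h$. The integral in (8) is therefore at least $(1-1/(2n))^{2n}\ge1/4$. Under one of the two labelings, the labeler fails with probability at least $1/64$, which is a contradiction.

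Thus $P_n\in\mathcal M(n^{-1/2})$ for all large $n$. Part (i) and $\Pr(E_n)\to1$ complete the proof. ∎
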